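\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[parfill]{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NC}{N_{\mathrm{C}}}
\newcommand{\NMD}{N_{\mathrm{MD}}}
\newcommand{\NU}{N_{\mathrm{U}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Sharp Limits on the Advantage of Cyclic over Greedy Kaczmarz Rules Using Colourings of the Orthogonality Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kaczmarz method solves a consistent linear system by projecting onto one equation at a time. Nutini et al.\ [arXiv:1612.07838, 2016] showed that greedy row selection is cheap when the orthogonality graph of the rows is sparse, and found that it needed fewer iterations than cyclic selection in their experiments. We determine how much a fixed cyclic order can gain over their maximum distance rule. We count the iterations needed to reach relative error $\epsilon\le 1/e$ from every starting point, and we charge the cyclic method for at least $\log(1/\epsilon)$ passes. If the order runs through $p\ge3$ colour classes of the orthogonality graph, then the largest possible gain is $\Theta(\log(1/\epsilon)^{1-2/p})$, with absolute constants. It is attained by sparse, ill-conditioned matrices whose graph has maximum degree at most $p$. Thus the greedy rule can lose an unbounded factor already at degree three, while with two colours it loses at most a constant. The analysis rests on a multi-step lower bound for cyclic projections onto $p$ subspaces, which we show is tight up to a constant depending on $p$.
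\end{abstract}

\section{Cyclic and Greedy Kaczmarz Methods}

The method of \citet{kaczmarz1937} solves a consistent system $Ax=b$ by repeatedly choosing an equation and projecting the current iterate onto it. Its speed depends on the rule that chooses the equations. The original rule is \emph{cyclic}. \citet{strohmer2009} proved a linear rate for a \emph{randomized} rule, and \citet{nutini2016} analyzed \emph{greedy} rules, showing in particular that the bound for the maximum distance rule is at least as good as the bounds for uniform and non-uniform random selection.

\citet{nutini2016} also introduced the \emph{orthogonality graph}, which joins two rows when they are not orthogonal. If this graph has small degree, then a greedy iteration costs little more than any other iteration. In their experiments on such problems cyclic selection usually beat random selection, and greedy selection beat both in iteration count. However, their comparison of convergence rates does not include the cyclic rule. This leaves open whether sparsity of the graph protects the greedy rule from being beaten by a good cyclic order.

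Most work on cyclic selection asks how \emph{slow} it can be. Upper bounds on the error are given by \citet{deutsch1997}, \citet{badea2012}, \citet{feshchenko2019}, and recently \citet{yu2026}, who also discuss weakly correlated rows as a case that favours cyclic over random selection. \citet{sun2021} show that cyclic selection can be slower than random selection by a factor quadratic in the dimension. Less is known about how \emph{fast} it can be. For projections onto two subspaces, \citet{kayalar1988} give the exact worst-case error after any number of passes, and the theory of \citet{young1954} gives the asymptotic rate for consistently ordered matrices. For these matrices and for M-matrices, \citet{gurbuzbalaban2017} show that cyclic coordinate descent is asymptotically faster than random selection, by a factor that tends to two as the problem becomes ill-conditioned. For three or more subspaces we do not know of an earlier multi-step lower bound of the correct order.

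In this work we give such a bound, and use it to show that the possible advantage of cyclic over greedy selection is governed by colourings of the orthogonality graph. The next section defines the \emph{depth} of a row order, which is the number of colours it uses. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:finite} shows that it is tight from constant accuracy all the way to exact termination. In Section~\ref{sec:sparse} we construct sparse matrices on which the actual greedy iterates, and not only their upper bound, lose the full factor that Section~\ref{sec:lower} allows. Section~\ref{sec:cd} restates this for coordinate descent. Complete proofs are in the appendix.

\section{Selection Rules and the Depth of a Row Order}\label{sec:setup}

Let $A$ be a real $m\times n$ matrix with rows $a_1^T,\dots,a_m^T$ of unit norm, and let $Ax=b$ be consistent. The Kaczmarz iteration is
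\[
x^{k+1}=x^k-(a_{i_k}^Tx^k-b_{i_k})\,a_{i_k}.
\]
The cyclic rule (C) uses the rows in the order $1,\dots,m$ and repeats. The uniform rule (U) samples each $i_k$ independently and uniformly. The maximum distance rule (MD) picks an $i_k$ maximizing $|a_i^Tx^k-b_i|$, with any fixed way of breaking ties. Normalizing the rows loses no generality for these three rules. With unit rows, the maximum residual rule coincides with MD and the non-uniform rule of \citet{strohmer2009} coincides with U.

We write $x^*$ for the solution closest to $x^0$, so that the errors $x^k-x^*$ lie in the row space of $A$. The maps below are all restricted to this space. For $L\ge1$ and $\epsilon=e^{-L}$, let $\NC(L)$, $\NMD(L)$ and $\NU(L)$ be the smallest $k$ for which the corresponding rule guarantees
\[
\norm{x^k-x^*}^2\le\epsilon^2\norm{x^0-x^*}^2\quad\text{for all }x^0,
\]
in expectation in the case of U. Let $\sigma$ be the smallest non-zero singular value of $A$. \citet[Section~4]{nutini2016} show that each iteration of MD, and each iteration of U in expectation, multiplies the squared error by at most $1-\sigma^2/m$. Since $\sigma^2\le m$, this gives
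\begin{equation}\label{eq:greedyupper}
\max\{\NMD(L),\NU(L)\}\le\lceil 2mL/\sigma^2\rceil\le 3mL/\sigma^2.
\end{equation}

One pass of the cyclic rule multiplies the error by
\[
T=(I-a_ma_m^T)\cdots(I-a_1a_1^T).
\]
We define the \emph{depth} of the row order as the largest number of nodes on a path $i_1<i_2<\cdots$ in the orthogonality graph. If we properly colour the graph with $p$ colours and list the rows one colour class after another, then the depth is at most $p$.

Conversely, suppose the depth is at most $p$. As in the Gallai--Roy theorem, colour each node by the number of nodes on the longest increasing path that ends there. If $i<j$ are neighbours then $i$ has the smaller colour, so a stable sort by colour only exchanges orthogonal rows, whose projections commute. Hence
\begin{equation}\label{eq:blocks}
T=P_p\cdots P_1,\qquad A^TA=\sum_{j=1}^p(I-P_j),
\end{equation}
where $P_j$ is the orthogonal projection onto the vectors orthogonal to all rows of colour $j$. Thus, orders of depth at most $p$ are the same thing as cyclic projections onto $p$ subspaces, and the smallest depth of any order is the chromatic number of the graph. In the language of subspaces, $\sigma^2=(p-1)(1-c_F)$, where $c_F$ is the Friedrichs number of \citet[Proposition~3.7]{badea2012}.

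\section{Analyzing Cyclic Selection}\label{sec:lower}

\subsection{Multi-Step Lower Bound}

The matrix $T$ need not be normal, so its powers can decay much faster than a one-pass analysis suggests. In Appendix~\ref{app:lower} we show that the orthogonality graph limits this effect.

\begin{theorem}\label{thm:lower}
Let $\beta=2/p$ if the row order has depth at most $p$, where $p\ge2$. Alternatively, for an arbitrary row order, let $\beta=\frac2\pi\arctan\frac1g$ if the orthogonality graph has maximum degree at most $g$, where $g\ge1$. If $K$ is an integer and $\norm{T^K}\le e^{-L}$ with $1\le L\le K$, then
\begin{equation}\label{eq:lower}
K\ge\frac{L^{\beta}}{21\,\sigma^2}.
\end{equation}
\end{theorem}

The bound does not involve $m$ or $n$. For $p=2$ it asks for order $L/\sigma^2$ passes, in agreement with \citet{kayalar1988}. For $p=3$ it asks only for order $L^{2/3}/\sigma^2$ passes.

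The proof combines two known ideas. The first is that the numerical range of a product of projections lies in a sector with vertex $1$ \citep{delyon1999,badea2016}. The possible numerical ranges were determined by \citet{swartworth2023}. These works use the sector to bound the error from above, and we include a short proof of the form we need. The second idea is the logarithmic convexity of analytic semigroups, due to \citet{krein1960} and surveyed by \citet{chorfi2025}. It implies that a method which eventually reaches high accuracy must reach constant accuracy much earlier, and constant accuracy already takes order $1/\sigma^2$ passes.

\subsection{Comparison with Greedy and Random Selection}

\begin{corollary}\label{cor:compare}
With $\beta$ as in Theorem~\ref{thm:lower}, for every $L\ge1$ we have
\[
\max\{\NMD(L),\NU(L)\}\le126\,L^{1-\beta}\max\{\NC(L),mL\}.
\]
\end{corollary}

\begin{proof}
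Take $K=\lceil\max\{\NC(L)/m,L\}\rceil$, so that $mK\le2\max\{\NC(L),mL\}$. The error never increases, so $\norm{T^K}\le e^{-L}$. Substituting $\sigma^{-2}\le21KL^{-\beta}$ into \eqref{eq:greedyupper} gives the result.
\end{proof}

The term $mL$ charges the cyclic method for at least $L$ passes. It plays no role for ill-conditioned systems: if $\sigma^2\le1/(42L)$, then Theorem~\ref{thm:lower} with $K=\lceil L\rceil<2L$ shows that $\NC(L)\ge mL$.

\section{Example: Finite Termination}\label{sec:finite}

One might suspect that the exponent $2/p$ comes from the proof and that the true exponent is $1$, as it is for two subspaces. In Appendix~\ref{app:finite} we show that \eqref{eq:lower} has the right order for every admissible $K$ and $L$.

\begin{theorem}\label{thm:finite}
For each $p\ge3$ there is a constant $C_p$ with the following property. For every integer $K$ and every $L$ with $1\le L\le K$, there is a matrix with unit rows, listed in an order of depth at most $p$, such that
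\[
\norm{T^K}\le e^{-L}\qquad\text{and}\qquad K\le\frac{C_pL^{2/p}}{\sigma^2}.
\]
When $L=K$, this matrix has $T^K=0$.
\end{theorem}

Taking $L=K$ in both theorems, the smallest $\sigma^2$ for which cyclic projections onto $p$ subspaces can terminate in $K$ passes is of order $K^{-(1-2/p)}$, for fixed $p\ge3$. For example, three subspaces can give exact termination in $O(\sigma^{-6})$ passes with $\sigma$ arbitrarily small, and the exponent $6$ cannot be lowered.

\section{Example: Sparse Orthogonality Graphs}\label{sec:sparse}

Theorem~\ref{thm:finite} does not show that Corollary~\ref{cor:compare} is tight for the greedy rule. \citet{nutini2016} point out that greedy rules can be much faster than \eqref{eq:greedyupper} indicates, and MD could also profit from the same multi-step effect as the cyclic rule. Further, Theorem~\ref{thm:finite} says nothing about the degree of the graph. The next result, proved in Appendix~\ref{app:sparse}, deals with all three issues.

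\begin{theorem}\label{thm:sparse}
There are absolute constants $c,C>0$ such that for every $p\ge3$ and $L_0\ge1$ there is a matrix $A$ with the following properties.
\begin{enumerate}
\item It has $m\le CpL_0^2$ linearly independent unit rows, at most $5$ non-zeros per row, and at most $p$ non-zeros per column.
\item Its orthogonality graph has maximum degree at most $p$, and its row order has depth $p$.
\item For every $L\ge L_0$, and for every way of breaking ties in the MD rule,
\[
\min\{\NMD(L),\NU(L)\}\ge c\,L_0^{1-2/p}\max\{\NC(L),mL\}.
\]
\end{enumerate}
\end{theorem}

The matrix consists of groups of $p$ nearly parallel rows, with weak links between the groups. We choose the links so that many cyclic passes simulate the equation $\dot z=-(I-Z)^{1-2/p}z$, where $Z$ is a shift matrix. Solutions of this equation can linger at first, but all of them later decay quickly. We then spread a slowly converging direction over many groups. This leaves the simulated equation unchanged, but it traps the greedy iterates in a cone where all residuals are small.

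Taking $L=L_0$ matches Corollary~\ref{cor:compare} up to an absolute constant. Since the theorem holds for all larger $L$ on the same matrix, the gap is also a gap between asymptotic rates. For $p=3$, the asymptotic rate of the cyclic rule exceeds the worst-case asymptotic rate of MD by a factor $\Omega(m^{1/6})$, although each row is orthogonal to all but at most three others.

Table~\ref{table:gain} collects the results. Its last line follows by taking $p\ge\max\{3,\log L\}$ in Theorem~\ref{thm:sparse}.

\begin{table}[h!]
\centering
\caption{Supremum of $\NMD(L)/\max\{\NC(L),mL\}$, where $L=\log(1/\epsilon)\ge1$. All implied constants are absolute, and the same table holds for $\NU$.}\label{table:gain}
\bigskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|}
\hline
Class of matrices and row orders & Largest gain of cyclic selection\\ \hline
Depth at most $2$ & $O(1)$\\ \hline
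Depth at most $p$, for $p\ge3$ & $\Theta(L^{1-2/p})$\\ \hline
Depth and degree at most $p$, for $p\ge3$ & $\Theta(L^{1-2/p})$\\ \hline
Degree at most $g$, any order, for $g\ge3$ & $\Omega(L^{1-2/g})$ and $O(L^{1-\frac2\pi\arctan\frac1g})$\\ \hline
No restriction & $\Theta(L)$\\ \hline
\end{tabular}
\end{table}

\section{Consequences for Coordinate Descent}\label{sec:cd}

Let $G=AA^T$ be positive definite with unit diagonal. Under $x=A^Ty$, the Kaczmarz method is exact coordinate descent on $f(y)=\frac12y^TGy-b^Ty$, and $\norm{x-x^*}^2=2(f(y)-\min f)$. The cyclic rule becomes the Gauss--Seidel method, MD becomes the Gauss--Southwell rule \citep[Section~5]{nutini2016}, and the orthogonality graph becomes the sparsity graph of $G$.

The rows in Theorem~\ref{thm:sparse} are independent, so Table~\ref{table:gain} also describes the largest gain of Gauss--Seidel over Gauss--Southwell on such quadratics. In particular, a red--black order gains at most a constant in this measure. A three-colour order can gain an arbitrarily large factor, even when $G$ has at most four non-zeros per row.

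\section{Discussion}

We have determined, up to absolute constants, the largest gain of a cyclic order of depth $p\ge3$ over the maximum distance rule, in the measure of Table~\ref{table:gain}. Sparsity of the orthogonality graph does protect the greedy rule, in that it lowers the exponent of $\log(1/\epsilon)$ in the possible loss. It does not keep the loss bounded.

The results compare worst-case starting points and concern orders that are the same on every pass. We have not optimized the constants, and the matrices of Theorem~\ref{thm:sparse} come from a limit argument that gives no bound on their condition number. They rule out a general theorem in favour of greedy selection, but they are not evidence about typical problems. For arbitrary orders on graphs of degree $g$ we have shown that the exponent is $1-\Theta(1/g)$, and we leave its exact value open.

\appendix
\section*{Appendix}

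Throughout the appendix we translate the problem so that $x^*=0$. We write $G=AA^T$ and let $R$ be the lower triangular part of $G$, including the diagonal, so that $R+R^T=I+G$. In a pass that starts at $x$, let $r_i$ be the residual of row $i$ at the moment it is used. Then $r_i=a_i^Tx-\sum_{j<i}G_{ij}r_j$, and this step subtracts $r_ia_i$ and lowers the squared error by $r_i^2$. This gives the standard identities \citep[see, e.g.,][]{yu2026}
\begin{equation}\label{eq:pass}
Rr=Ax,\qquad (I-T)x=A^Tr,\qquad \norm{x}^2-\norm{Tx}^2=\norm{r}^2.
\end{equation}
In particular $\norm{T}<1$ on the row space, so $I-T$ is invertible there.

We write $\omega=e^{2\pi\mathrm{i}/p}$. We say that a matrix $B$ \emph{has angle} $\theta$ if $\ip{Bx}{x}$ lies in the closed sector $\{\zeta:|\arg\zeta|\le\theta\}\cup\{0\}$ for all complex $x$.

\section{Multi-Step Lower Bound}\label{app:lower}

\subsection*{From High Accuracy to Constant Accuracy}

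\begin{lemma}\label{lem:convex}
Let $\norm{T_0}\le1$, and suppose that $B=I-T_0$ has angle $(1-\beta)\pi/2$ with $0<\beta\le1$. If $\norm{T_0^K}\le e^{-L}$ with $1\le L\le K$, then $\norm{B^{-1}}\le10KL^{-\beta}$.
\end{lemma}

\begin{proof}
We have $\norm{T_0^j}\le e^{-L\lfloor j/K\rfloor}\le e^{L-jL/K}$ for all $j\ge0$. Using $1-e^{-u}\ge u/2$ on $[0,1]$, for $t\ge0$ we get
\[
\norm{e^{-tB}}\le e^{-t}\sum_{j\ge0}\frac{t^j}{j!}\norm{T_0^j}
\le\exp\big(L-t(1-e^{-L/K})\big)\le\exp\Big(L-\frac{tL}{2K}\Big).
\]
Thus $\norm{e^{-tB}}\le e^{-L}$ for all $t\ge4K$. Also, if $t$ is complex with $|\arg t|\le\beta\pi/2$, then $\re\ip{tBx}{x}\ge0$ for all $x$, and so $\norm{e^{-tB}}\le1$.

On the strip $0\le\re z\le\pi/2$ we have $\re\sin z\ge0$, with strict inequality in the interior. Using the principal power, the function
\[
\Phi(z)=\exp\big(-4K(\sin z)^\beta B\big)
\]
is therefore continuous on the strip, analytic inside it, and of norm at most $1$. On the line $\re z=\pi/2$ we have $\sin z=\cosh(\im z)\ge1$, so $\norm{\Phi(z)}\le e^{-L}$ there. Hadamard's three-lines theorem, applied to $\ip{\Phi(z)x}{y}$ for unit $x$ and $y$, gives $\norm{\Phi(u)}\le e^{-2uL/\pi}$ for $0\le u\le\pi/2$.

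Choosing $u=\pi/(2L)$, we obtain $\norm{e^{-t_1B}}\le1/e$ at the time $t_1=4K(\sin u)^\beta\le2\pi KL^{-\beta}$. Hence
\[
\norm{B^{-1}}\le\int_0^\infty\norm{e^{-tB}}\,dt\le\frac{t_1}{1-1/e}\le10KL^{-\beta}.\qedhere
\]
\end{proof}

\subsection*{Orders of Depth $p$}

Write $T=P_p\cdots P_1$ as in \eqref{eq:blocks}, and let $T_0$ be the restriction of $T$ to the range of $P_p$. For a complex $x$ in this range, put $x_0=x_p=x$ and $x_j=P_jx_{j-1}$ for $1\le j\le p-1$. Since $\ip{x_j-x_{j-1}}{x_j}=0$ for these $j$, we have
\[
\ip{(I-T_0)x}{x}=\ip{x_p-x_{p-1}}{x_p}=\sum_{j=1}^p\ip{x_j-x_{j-1}}{x_j}=\sum_{k=1}^{p-1}(1-\omega^{-k})\norm{\hat x_k}^2,
\]
where $\hat x_k=p^{-1/2}\sum_{j=1}^p\omega^{-jk}x_j$. Each $1-\omega^{-k}$ in the last sum has argument at most $\pi/2-\pi/p$ in absolute value. So Lemma~\ref{lem:convex} applies to $T_0$ with $\beta=2/p$. Because $(I-T)^{-1}=I+(I-T_0)^{-1}T$, we conclude that
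\begin{equation}\label{eq:resolvent}
\norm{(I-T)^{-1}}\le1+10KL^{-\beta}.
\end{equation}
If $P_p=0$ then $T=0$, and \eqref{eq:resolvent} holds trivially.

\subsection*{Graphs of Degree $g$}

By \eqref{eq:pass}, for complex $x$ we have $\ip{(I-T)x}{x}=\ip{r}{Rr}$. The real part is $\frac12\ip{r}{(I+G)r}\ge\frac12\norm{r}^2$. Each row and column of $R-R^T$ has at most $g$ non-zero entries, all of modulus at most $1$, so $\norm{R-R^T}\le g$. The imaginary part is therefore at most $\frac g2\norm{r}^2$ in absolute value. Thus $I-T$ has angle $\arctan g=\pi/2-\arctan(1/g)$, and Lemma~\ref{lem:convex} with $T_0=T$ gives \eqref{eq:resolvent} with $\beta=\frac2\pi\arctan\frac1g$.

\subsection*{Proof of Theorem~\ref{thm:lower}}

Take a real unit vector $z$ in the row space with $\norm{Az}=\sigma$, and apply \eqref{eq:pass} to $x=(I-T)^{-1}z$. Then $z=A^Tr$, so $1=\ip{r}{Az}\le\sigma\norm{r}$. Using $Tx=x-z$ and then \eqref{eq:resolvent},
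\[
\frac1{\sigma^2}\le\norm{r}^2=\norm{x}^2-\norm{x-z}^2=2\ip{x}{z}-1\le1+20KL^{-\beta}\le21KL^{-\beta}.
\]
The last step uses $K\ge L\ge L^\beta$. \qed

\section{Example: Finite Termination}\label{app:finite}

From now on $p\ge3$ and $\alpha=1-2/p$. Let $Z$ be the $d\times d$ lower shift matrix, so that $Z^d=0$. If $f$ is analytic in the unit disc, then Cauchy's estimate for its first $d$ Taylor coefficients gives
\begin{equation}\label{eq:cauchy}
\norm{f(Z)}\le2^d\max_{|z|=1/2}|f(z)|.
\end{equation}
We identify $q\in\C^d$ with the polynomial of degree less than $d$ that has these coefficients. For a bounded function $f$ on the unit circle, the Toeplitz matrix $\mathcal T(f)$ is defined by $\ip{\mathcal T(f)q}{q}=\int f|q|^2$, where the integral uses normalized arc length. If $f$ is analytic in the disc and continuous on its closure, then $\mathcal T(f)=f(Z)$. In this section $C_p$ denotes constants that depend only on $p$.

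\subsection*{The Subspaces}

Let $\mathcal P$ be the filled regular polygon with vertices $1,\omega,\dots,\omega^{p-1}$. By the Schwarz--Christoffel formula \citep[Chapter~V]{nehari1952}, the function
\[
\psi(z)=\int_0^z(1-u^p)^{-2/p}du\Big/\int_0^1(1-u^p)^{-2/p}du
\]
is analytic in the unit disc and maps the closed disc continuously onto $\mathcal P$. Since $\psi(0)=0$, the Schwarz lemma gives $|\psi(z)|\le|z|$. We also have $|1-\psi(z)|\le C_p|1-z|^\alpha$. For $z$ near $1$ this follows by integrating $\psi'$ along the segment from $z$ to $1$, and elsewhere it holds because $\psi$ is bounded.

Set
\[
d=\lceil L\rceil,\qquad\tau=\min\{1,2d/K\},\qquad\varphi=1-\tau+\tau\psi,\qquad X=\varphi(Z).
\]
By convexity, $\varphi$ takes values in $\mathcal P$. Triangulate $\mathcal P$ by the diagonals from the vertex $1$. Barycentric coordinates then give Lipschitz functions $w_0,\dots,w_{p-1}\ge0$ on $\mathcal P$ with $\sum_lw_l(\zeta)=1$, $\sum_lw_l(\zeta)\omega^l=\zeta$, and $w_0(1)=1$. The matrices $E_l=\mathcal T(w_l\circ\varphi)$ are positive semi-definite and satisfy
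\[
\sum_lE_l=I,\qquad\sum_l\omega^lE_l=X.
\]

We now use Naimark's dilation. Let $W$ be the $pd\times d$ matrix obtained by stacking $E_0^{1/2},\dots,E_{p-1}^{1/2}$, and let $U=\mathrm{diag}(I,\omega I,\dots,\omega^{p-1}I)$. Then $W^*W=I$, $W^*UW=X$ and $U^p=I$. Define the orthogonal projections
\[
P_j=U^{-j}WW^*U^j,\qquad j=1,\dots,p.
\]
Regard $\C^{pd}$ as $\R^{2pd}$, and let the rows of $A$ be real orthonormal bases of $\ker P_1,\dots,\ker P_p$, in this order. The order has depth at most $p$, and \eqref{eq:blocks} holds.

\subsection*{Proof of Theorem~\ref{thm:finite}}

Multiplying out the projections gives
\[
(P_p\cdots P_1)^K=WX^{pK-1}W^*U,
\]
where $pK-1\ge2K\ge d$. If $\tau=1$, which includes the case $L=K$, then $\varphi(0)=0$. So $X^d=0$ and the product vanishes. Otherwise $\tau=2d/K$. Since $|\varphi|\le1-\tau/2$ on $|z|=1/2$, the bound \eqref{eq:cauchy} gives
\[
\norm{X^{pK-1}}\le2^de^{-\tau K}=2^de^{-2d}\le e^{-L}.
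\]
In both cases the product fixes no non-zero vector. Hence the row space of $A$ is the whole space, and $\norm{T^K}\le e^{-L}$.

It remains to bound $\sigma$. Summing over $j$ cancels the off-diagonal blocks of the $P_j$, so
\[
\sum_j(I-P_j)=p\,\mathrm{diag}(I-E_0,\dots,I-E_{p-1}).
\]
Let $q$ be the unit vector proportional to $(\sin\frac{\pi k}{d+1})_{k=1}^d$. It satisfies $\int|1-z|^2|q|^2=2-2\cos\frac\pi{d+1}\le\pi^2/d^2$. On the circle we have $1-w_0\circ\varphi\le C_p\tau|1-z|^\alpha$, so Jensen's inequality gives
\[
\sigma^2\le p\ip{(I-E_0)q}{q}\le C_p\tau\int|1-z|^\alpha|q|^2\le C_p\tau\Big(\frac{\pi}{d}\Big)^{\alpha}.
\]
Since $\tau\le2d/K$ and $d\le2L$, this is at most $C_pL^{2/p}/K$. \qed

\section{Example: Sparse Orthogonality Graphs}\label{app:sparse}

Fix $p\ge3$ and $L_0\ge1$. Let $d=\max\{2,\lceil L_0\rceil\}$, so that $L_0\le d\le2L_0$, and let $\kappa=\cot(\pi/p)=\tan(\alpha\pi/2)$.

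\subsection*{The Target Dynamics}

Consider the real $d\times d$ matrix $V=(I-Z)^{-\alpha}$, which is the usual discrete fractional integral. Its only eigenvalue is $1$.

\begin{lemma}\label{lem:V}
The matrix $V$ has angle $\alpha\pi/2$, and it satisfies $\one^TV\one/d\ge d^\alpha/2$ and $\norm{\exp(-4dV^{-1})}<e^{-d}$.
\end{lemma}

\begin{proof}
For $0<t<1$ we have $(I-tZ)^{-\alpha}=\mathcal T((1-tz)^{-\alpha})$, and this symbol has argument at most $\alpha\pi/2$ in absolute value. Letting $t\to1$ proves the first claim.

The number $\one^TV\one$ is the coefficient of $z^{d-1}$ in $(1-z)^{-\alpha-2}$. Hence
\[
\frac{\one^TV\one}{d}=\prod_{k=2}^d\Big(1+\frac\alpha k\Big)\ge\prod_{k=2}^d\Big(1+\frac1k\Big)^\alpha=\Big(\frac{d+1}2\Big)^\alpha\ge\frac{d^\alpha}2.
\]

All Taylor coefficients of $(1-z)^\alpha$ after the constant term are negative. So $\re(1-z)^\alpha\ge2^{-\alpha}\ge1/2$ on $|z|=1/2$, and \eqref{eq:cauchy} gives $\norm{\exp(-4dV^{-1})}\le2^de^{-2d}<e^{-d}$.
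\end{proof}

\subsection*{Splitting the Target among Groups of Rows}

Let $S$ be the $p\times p$ lower triangular matrix of ones. This is the matrix $R$ for $p$ identical rows. Let $u=p^{-1/2}(\omega^j)_{j=1}^p$, and let $\mathcal Q\subset\R^p$ be the plane spanned by $\re u$ and $\im u$. Its elements have the form $y_j=\rho\cos(2\pi j/p+\theta)$. They sum to zero and satisfy
\begin{equation}\label{eq:flat}
\norm{y}_\infty\le\sqrt{2/p}\,\norm{y}.
\end{equation}

\begin{lemma}\label{lem:split}
There are real $p\times d$ matrices $F_1,\dots,F_d$ with columns in $\mathcal Q$ such that
\[
V=\sum_{a=1}^dF_a^TSF_a,\qquad\norm{F_1}^2\ge d^\alpha/2,\qquad\norm{F_a}\le\sqrt2\norm{F_1}\ \text{ for all }a.
\]
\end{lemma}

\begin{proof}
Define the Hermitian matrix $\Gamma=\frac12(V+V^T)+\frac{\mathrm i}{2\kappa}(V-V^T)$. By Lemma~\ref{lem:V},
\[
q^*\Gamma q=\re(q^*Vq)-\kappa^{-1}\im(q^*Vq)\ge0.
\]
Write its spectral decomposition as $\Gamma=\sum_a\gamma_a\gamma_a^*$, with $\gamma_1$ the longest vector. Then $\norm{\gamma_1}^2\ge\one^T\Gamma\one/d\ge d^\alpha/2$.

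Set $F_a=2\re(u\gamma_a^*)$, where real and imaginary parts of matrices are taken entrywise. Summing a geometric series shows that $Su-\lambda u$ is a multiple of $\one$, where
\[
\lambda=\frac1{1-\omega^{-1}}=\frac{1-\mathrm i\kappa}2.
\]
Since $p\ge3$ we have $u^T\one=u^Tu=0$, so $u^*Su=\lambda$ and $u^TSu=0$. It follows that $F_a^TSF_a=2\re(\lambda\gamma_a\gamma_a^*)$. These matrices sum to $\re\Gamma+\kappa\im\Gamma=V$.

Finally, $F_a$ has rank at most two and squared Frobenius norm $2\norm{\gamma_a}^2$. So $\norm{\gamma_a}\le\norm{F_a}\le\sqrt2\norm{\gamma_a}$, which gives both norm bounds.
\end{proof}

Let $M=(1500d)^2$, and replace $F_1$ in this list by $M$ copies of $F_1/\sqrt M$. This does not change the sum in Lemma~\ref{lem:split}. We call the resulting $M+d-1$ matrices the \emph{loads}.

\subsection*{A Sparse Matrix}

We arrange the rows in $D$ groups, each with one node of every colour $1,\dots,p$, so that $m=pD$. The rows are listed by colour. Let $G_0$ be the $m\times m$ matrix with entry $1$ when two nodes are in the same group and $0$ otherwise. Each load is assigned its own group, and the other groups are called \emph{auxiliary}. Let $F$ be the $m\times d$ matrix that equals the assigned load on each load group and is zero on the auxiliary groups.

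\begin{lemma}\label{lem:realize}
For some $D\le4M$ there is a sequence of matrices $A$ with $m=pD$ independent unit rows, and a sequence of positive numbers $\eta\to0$, along which
\begin{equation}\label{eq:limits}
G\to G_0,\qquad\eta G^{-1}\to FF^T.
\end{equation}
Each $A$ has at most $5$ non-zeros per row and $p$ per column. Its orthogonality graph has maximum degree at most $p$, and rows of the same colour are orthogonal.
\end{lemma}

\begin{proof}
We use the standard device of computing a linear map by a circuit of additions and copies. We impose linear constraints on a vector $y\in\R^m$. In every group the values $y_1,\dots,y_p$ must sum to zero. There are three types of group, with the following further constraints.
\begin{itemize}
\item A \emph{load group} has $y_{j+1}-2\cos(2\pi/p)y_j+y_{j-1}=0$ for $1<j<p$. The solutions form $\mathcal Q$, and are parameterized by the two inputs $y_1$ and $y_2$.
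\item An \emph{adder} has $y_j=0$ for $j>3$. Any two of the first three nodes can serve as inputs, and the third carries minus their sum.
\item A \emph{splitter} has $y_j=0$ for $j>3$ and $y_1=y_2$. Any one of the first three nodes can serve as input, and the other two carry non-zero multiples of its value.
\end{itemize}
A \emph{wire} is a constraint that sets an input node equal to a chosen real multiple of a node in an earlier group. We require that the two ends have different colours and that each node is in at most one wire. For a new adder or splitter we can always meet the colour requirement by choosing its input nodes, because three colours are available.

Start with $d$ splitters that have no input, called \emph{sources}. Write $\delta z_i$ for the value at the first node of source $i$, where $\delta>0$ is a parameter. Using at most $2d$ more splitters per source, produce $2d$ unwired nodes carrying non-zero multiples of each $\delta z_i$. Now consider the $2d$ linear forms $f(z)$ given by the first two rows of $F_1,\dots,F_d$. For each of them, use $d-1$ adders to produce a node carrying $\delta f(z)$.

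Pass this value along a chain of splitters, one for each load that needs it. Each such splitter has two outputs of different colours, so one of them can be wired to the required input of the load group while the other continues the chain. Choose the coefficient of that wire so that the input equals $f(z)$, or $f(z)/\sqrt M$ for a copy of $F_1/\sqrt M$. Only these last coefficients depend on $\delta$. The total number of groups is
\[
D\le d+2d^2+2d(d-1)+3(M+d-1)\le4M.
\]

Apart from the sources, each group is determined by its inputs and places no restriction on them. The solutions of all the constraints are therefore exactly the vectors $F_\delta z$ with $z\in\R^d$, where $F_\delta=F+\delta F'$ and $F'$ is a fixed matrix supported on the auxiliary groups.

Let $Y$ be the matrix whose columns are the coefficient vectors of all constraints other than the group sums. Let $H$ be the diagonal matrix with entry $\delta^{-2}$ at the first node of each source and $0$ elsewhere. Then $\ker(G_0+YY^T)$ is the range of $F_\delta$, and $F_\delta^THF_\delta=I$. For $0<\eta<1$, the matrix
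\[
G'=G_0+\sqrt\eta\,YY^T+\eta H
\]
is thus positive definite. We have $G'=A'A'^T$, where the columns of $A'$ are the indicator vectors of the groups, the columns of $\eta^{1/4}Y$, and the non-zero columns of $(\eta H)^{1/2}$. Let $A$ be $A'$ with its rows normalized.

Each column of $A$ has at most $p$ non-zeros. A node of a load group appears in one group sum, at most three recurrences and at most one wire. A node of an auxiliary group appears in one group sum, at most one other constraint of its group, at most one wire and at most one column of $H$. So each row has at most $5$ non-zeros. Two rows share a column only if they are in the same group or are joined by a wire. This gives the claims about degrees and colours.

For fixed $\delta$, block inversion with respect to $\ker(G_0+YY^T)$ and its orthogonal complement shows that
\[
\big(H+\Lambda(G_0+YY^T)\big)^{-1}\to F_\delta(F_\delta^THF_\delta)^{-1}F_\delta^T=F_\delta F_\delta^T\qquad\text{as }\Lambda\to\infty.
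\]
In the semi-definite order, $\eta G'^{-1}$ lies between these inverses for $\Lambda=\eta^{-1}$ and $\Lambda=\eta^{-1/2}$. So $\eta G'^{-1}\to F_\delta F_\delta^T$ as $\eta\to0$. Also $G'\to G_0$, so the row norms of $A'$ tend to $1$, and $G$ has the same two limits as $G'$. Letting $\delta\to0$, with $\eta$ sufficiently small for each $\delta$, gives \eqref{eq:limits}.
\end{proof}

All limits below are taken along this sequence, with $p$, $d$ and $m$ fixed. The row order has depth at most $p$, and eventually exactly $p$ because each group becomes a clique. Since $m\le4pM$, the first two properties in Theorem~\ref{thm:sparse} hold.

Two matrices with the same Gram matrix differ by an isometry of their row spaces, which does not affect any of the selection rules. For the rest of the proof we may therefore take $A=G^{1/2}$. By \eqref{eq:limits} and continuity of the matrix square root,
\begin{equation}\label{eq:root}
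\sqrt\eta\,A^{-1}\to(FF^T)^{1/2}.
\end{equation}

\subsection*{Cyclic}

The matrices $R$ converge to the lower triangular part $R_0$ of $G_0$, which acts as $S$ on each group. Lemma~\ref{lem:split} gives $F^TR_0F=V$, and in particular $F$ has rank $d$. By the polar decomposition, $(FF^T)^{1/2}=OF^T=FO^T$ for an $m\times d$ matrix $O$ with orthonormal columns. From \eqref{eq:pass} we have $I-T=AR^{-1}A$, and so
\[
V_\eta:=\eta(I-T)^{-1}=\eta A^{-1}RA^{-1}\to OVO^T.
\]
The limit has only the eigenvalues $0$ and $1$. Let $\Pi$ be the spectral projection of $V_\eta$ for the eigenvalues inside the circle $|\zeta-1|=1/2$. It is real, it commutes with $T$, and it converges to $OO^T$. Take $K=\lceil4d/\eta\rceil$. Since $T=I-\eta V_\eta^{-1}$,
\[
T^K\Pi=\frac1{2\pi\mathrm i}\oint_{|\zeta-1|=1/2}\Big(1-\frac\eta\zeta\Big)^K(\zeta I-V_\eta)^{-1}d\zeta\ \to\ O\exp(-4dV^{-1})O^T.
\]

On the complementary invariant subspace $\ker\Pi$ we use that $\theta:=\norm{V_\eta(I-\Pi)}\to0$. For a real unit vector $x\in\ker\Pi$, put $r=R^{-1}Ax$ and $r'=A^{-1}x$. Then
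\[
1=\ip{Rr}{r'}\le\norm R\,\norm r\,\norm{r'},\qquad
\tfrac12\norm{r'}^2\le\ip{Rr'}{r'}=\frac{\ip{V_\eta x}{x}}\eta\le\frac\theta\eta.
\]
By \eqref{eq:pass}, this gives $\norm{Tx}^2=1-\norm r^2\le1-\eta/(2\theta\norm R^2)$. The squared norm of $T^K$ on $\ker\Pi$ is thus at most $\exp(-2d/(\theta\norm R^2))$, which tends to $0$. As $\Pi$ stays bounded, $T^K(I-\Pi)\to0$.

Together with Lemma~\ref{lem:V}, this shows that eventually $\norm{T^K}\le e^{-d}$. We have $K\le5d/\eta$, and $d\le2L$ for every $L\ge L_0$. Hence, for all such $L$,
\begin{equation}\label{eq:cyclicfast}
\max\{\NC(L),mL\}\le mK\lceil L/d\rceil\le\frac{5m(L+d)}\eta\le\frac{15mL}\eta.
\end{equation}

\subsection*{Maximum Distance}

The next lemma gives a cone that the greedy iterates cannot leave.

\begin{lemma}\label{lem:cone}
Let $A$ be a nonsingular matrix with unit rows, let $\mathcal V$ be a subspace, and let $0<s\le1/3$. Suppose that $\norm{Av}_\infty\le s\norm v$ for all $v\in\mathcal V$, and that $\norm{Aw}_\infty\ge6s\norm w$ for all $w\perp\mathcal V$. Then for $x^0\in\mathcal V$ the MD iterates satisfy $\norm{x^k}^2\ge(1-9s^2)^k\norm{x^0}^2$, however ties are broken.
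\end{lemma}

\begin{proof}
Write $x=v+w$ with $v\in\mathcal V$ and $w\perp\mathcal V$, and define
\[
\Psi(x)=\norm v^2-\norm w^2=2\norm v^2-\norm x^2.
\]
Let $\rho=\norm{Ax}_\infty$, and let $x^+$ be the next iterate. The step lowers $\norm x^2$ by exactly $\rho^2$, and it lowers $\norm v^2$ by at most $2\rho s\norm v$. Hence
\[
\Psi(x^+)\ge\Psi(x)+\rho^2-4\rho s\norm v\ge\Psi(x)+\tfrac12\rho^2-8s^2\norm v^2.
\]
From $6s\norm w\le\norm{Aw}_\infty\le\rho+s\norm v$ we get $\frac12\rho^2\ge9s^2\norm w^2-\frac12s^2\norm v^2$. Therefore $\Psi(x^+)\ge(1-9s^2)\Psi(x)$. The result follows because $\Psi(x^0)=\norm{x^0}^2$ and $\Psi(x^k)\le\norm{x^k}^2$.
\end{proof}

We now find such a subspace. Let $\mu_1\ge\mu_2$ be the two largest singular values of $F_1$. The others are zero, and we set $\mu_3=0$. Let $\ell=1$ if $\mu_2\le\mu_1/10$, and $\ell=2$ otherwise. In both cases
\[
\mu_{\ell+1}\le\mu_\ell/10,\qquad\mu_\ell\ge\mu_1/10,\qquad\mu_\ell^2\ge d^\alpha/200.
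\]
Let $\mathcal Q_\ell\subseteq\mathcal Q$ be the span of the first $\ell$ left singular vectors of $F_1$. For $q\in\mathcal Q_\ell$, let $\tilde q\in\R^m$ equal $q$ on each of the $M$ groups with load $F_1/\sqrt M$ and zero elsewhere. Define
\[
\mathcal V=\{A^{-1}\tilde q:q\in\mathcal Q_\ell\},\qquad\nu=\sqrt{Mp}\,\mu_\ell,\qquad s=\frac{3\sqrt\eta}{2\nu}.
\]
Because $m$ is fixed, \eqref{eq:root} gives, uniformly over $r\in\R^m$,
\begin{equation}\label{eq:norms}
\sqrt\eta\,\norm{A^{-1}r}=\norm{F^Tr}+o(1)\norm r_\infty.
\end{equation}

For $v=A^{-1}\tilde q\in\mathcal V$, inequality \eqref{eq:flat} gives
\[
\norm{F^T\tilde q}=\sqrt M\norm{F_1^Tq}\ge\sqrt M\mu_\ell\norm q\ge\frac\nu{\sqrt2}\norm{\tilde q}_\infty.
\]
Since $\sqrt2<3/2$, it follows from \eqref{eq:norms} that eventually $\norm{Av}_\infty\le s\norm v$ on $\mathcal V$.

For $w\perp\mathcal V$, put $r=Aw$. Let $\bar r\in\R^p$ be the average of the blocks of $r$ over the $M$ groups with load $F_1/\sqrt M$, and for $a\ge2$ let $r_{(a)}$ be the block on the group with load $F_a$. Let $q$ be the orthogonal projection of $\bar r$ onto $\mathcal Q_\ell$. Then
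\[
F^T(r-\tilde q)=\sqrt M\,F_1^T(\bar r-q)+\sum_{a=2}^dF_a^Tr_{(a)}.
\]
The vectors $\bar r$ and $r_{(a)}$ have norm at most $\sqrt p\,\norm r_\infty$. Using Lemma~\ref{lem:split} and $\sqrt M=1500d$, we obtain
\[
\norm{F^T(r-\tilde q)}\le\big(\sqrt{Mp}\,\mu_{\ell+1}+\sqrt{2p}\,d\mu_1\big)\norm r_\infty\le\Big(\frac1{10}+\frac1{100}\Big)\nu\norm r_\infty.
\]
By \eqref{eq:flat} we have $\norm{\tilde q}_\infty\le\sqrt2\norm r_\infty$. Since $w$ is orthogonal to $A^{-1}\tilde q$ and $0.11<1/9$, equation \eqref{eq:norms} eventually gives
\[
\sqrt\eta\,\norm w\le\sqrt\eta\,\norm{A^{-1}(r-\tilde q)}\le\frac\nu9\norm{Aw}_\infty.
\]
This is the condition $\norm{Aw}_\infty\ge6s\norm w$.

As $s\to0$, Lemma~\ref{lem:cone} eventually applies. Using $m\le4Mp$,
\[
9s^2=\frac{81\eta}{4Mp\mu_\ell^2}\le\frac{16200\,\eta}{md^\alpha}.
\]
Far enough along the sequence, every non-zero $x^0\in\mathcal V$ therefore gives
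\begin{equation}\label{eq:slow}
\norm{x^k}^2\ge\exp\Big(-\frac{20000\,\eta k}{md^\alpha}\Big)\norm{x^0}^2\qquad\text{for all }k\ge0.
\end{equation}

\subsection*{Uniform}

By \eqref{eq:limits}, $\eta/\sigma^2\to\norm F^2\ge\norm{F_1}^2\ge d^\alpha/2$, so eventually $\sigma^2\le3\eta/d^\alpha$. If $x^0$ is a right singular vector for $\sigma$, then $\mathbb E[x^k]=(1-\sigma^2/m)^kx^0$. Jensen's inequality gives $\mathbb E\norm{x^k}^2\ge(1-\sigma^2/m)^{2k}\norm{x^0}^2$. Thus \eqref{eq:slow} eventually holds in expectation for U from this starting point.

\subsection*{Proof of Theorem~\ref{thm:sparse}}

Fix one matrix far enough along the sequence that all the estimates above hold. This choice does not depend on $L$. For every $L\ge L_0$, the bounds \eqref{eq:slow} and \eqref{eq:cyclicfast} give
\[
\min\{\NMD(L),\NU(L)\}\ge\frac{mLd^\alpha}{10^4\,\eta}\ge\frac{L_0^{1-2/p}}{150000}\max\{\NC(L),mL\}.
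\]
This is the third property, and the first two were established after Lemma~\ref{lem:realize}. \qed

\end{document}
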